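# The Least Number of Separable Terms Compatible with Dynamically Supported Wendland Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance that is a sum of few separable terms is cheap to use on a space-time grid. We determine how many terms are needed for compatibility with the dynamical Generalized Wendland kernel and with its temporally tapered version. Compatibility means equivalence of Gaussian measures on a bounded convex domain. We work in spatial dimension at most three, with positive definite kernels whose shape and decay parameters exceed explicit lower bounds.

The answer changes at an explicit value $\mu^*$ of the shape parameter $\mu$. If $\mu\le\mu^*$ and the diameter of the spatial domain exceeds the support radius, no finite number of terms suffices. If $\mu>\mu^*$, the untapered kernel with temporal exponent $\delta\in(0,2)$ needs exactly $1+\lfloor 1/(2\delta)\rfloor$ terms. Above its own threshold, the tapered kernel needs one more term when $\delta\in(1/2,1)\cup(1,3/2]$, and the same number otherwise. The lower bounds allow nonstationary and indefinite terms. The matching constructions use stationary covariances with compact spatial support. We also obtain the count for two globally supported families.

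*Keywords: Equivalence of Gaussian measures; Fixed-domain asymptotics; Generalized Wendland family; Kronecker product; Separability; Tapering.*

## 1 Introduction

This paper asks how far the space-time kernels of Faouzi, Furrer and Porcu (2023) can be simplified without losing compatibility. Those authors consider three nonseparable families, with full, dynamical and compact support. Within these families they seek a cheap kernel whose Gaussian measure is equivalent to that of an expensive one, and they measure cost by the support. They also point out that no choice of parameters makes their Wendland kernels separable.

We admit every continuous covariance as a substitute, and we measure its cost by the number $R$ of separable terms in it. The least possible $R$ matters for three reasons.

1. *Computation.* With $n_1$ sites and $n_2$ times, the covariance matrix is a sum of $R$ Kronecker products. It is stored in $R(n_1^2+n_2^2)$ numbers. For $R\le2$ and positive definite factors, simultaneous diagonalization gives the exact likelihood in $O(n_1^3+n_2^3)$ operations. Genton (2007) and Tsiligkaridis and Hero (2013) study Kronecker approximations in matrix norms.

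2. *Prediction.* Along a dense sequence of observation points, kriging with a compatible covariance is asymptotically efficient and reports asymptotically correct variances (Stein, 1999, Chapter 4).

3. *Identifiability.* If $R=1$, one realization on a bounded domain cannot establish nonseparability with certainty. This contrasts with expanding domains, where consistent tests are available (Bai, Dette and Yuan, 2026).

### 1.1 Context and challenges

For spatial fields in dimension $d\le3$, Bevilacqua et al. (2019) prove that a Generalized Wendland kernel with smoothness $\kappa$ is compatible with a Matérn kernel when $\mu>d+\kappa+1/2$. Castruccio (2026) treats general spectral densities that are comparable to a power of the norm of the frequency and have a power expansion. Their measures are classified by the coefficients up to relative order $d/2$.

The Wendland space-time kernels fall outside that theory. They are singular along both the spatial and the temporal lag axes, a feature that Stein (2005) discusses for other models. For separable kernels, this feature makes range parameters consistently estimable (Ying, 1993; Loh, 2005). Ip and Li (2017), Faouzi, Porcu and Bevilacqua (2022) and Faouzi, Furrer and Porcu (2023) compare nonseparable kernels within parametric families. Leonenko et al. (2026) prove an asymptotic separability property of Gneiting kernels in connection with limit theorems for nonlinear functionals. We know of no published determination of the number of separable terms that compatibility requires.

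A lower bound on this number meets two difficulties. A competing kernel need not be stationary, so there may be no spectral densities to compare. In addition, a dynamically supported kernel has a third singular set, the edge of its support, which moves with the time lag.

### 1.2 Contribution

For $d\le3$ and under Condition 3.1, we find the threshold $\mu^*$ at which the moving edge ceases to obstruct compatibility. At or below it, every finite sum is excluded once the spatial domain is wider than the support radius. Above it, we compute the least number of terms and construct a kernel that attains it. The count is then the number of temporal singularities of relative order at most $1/2$, the same cutoff as in the one-dimensional case of Castruccio (2026).

Section 2 fixes notation, Section 3 defines the families, and Section 4 states the results. The proofs are in the appendices. They do not use the compatibility theorems of Faouzi, Furrer and Porcu (2023), one of which is contradicted by Proposition 4.5.

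## 2 Background material

### 2.1 Space-time covariance functions

Throughout, $d\in\{1,2,3\}$. The set $D\subset\mathbb R^d$ is nonempty, bounded, open and convex, $\mathcal T$ is a nonempty bounded open interval, and $U=D\times\mathcal T$. Two covariances are *compatible* if their centered Gaussian measures on $\mathbb R^U$ are equivalent. Otherwise these measures are orthogonal.

**Definition 2.1.** The *compatible rank* $\operatorname{rk}(C)$ of a covariance $C$ is the least $R$ such that $C$ is compatible with a covariance on $U$ of the form
$$
K\big((s,t),(s',t')\big)=\sum_{r=1}^R S_r(s,s')\,T_r(t,t'), \tag{2.1}
$$
where $S_r$ and $T_r$ are continuous real functions. If there is no such $R$, we set $\operatorname{rk}(C)=\infty$.

Only the sum in (2.1) has to be positive definite.

We write $(h,t)$ for lags, $(z,\tau)$ for frequencies, $\widehat E(\omega)=\int e^{-i\omega\cdot x}E(x)\,dx$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The spaces $H^q$ and $C^q$ are the Sobolev and Hölder spaces. A radial function is identified with its profile.

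### 2.2 Spatial and temporal margins

The Generalized Wendland function with unit support is $\phi(r)=(1-r)_+^\mu$ when $\kappa=0$. When $\kappa>0$, it vanishes for $r\ge1$ and equals
$$
\phi(r)=\frac1{\mathrm B(2\kappa,\mu+1)}\int_r^1u(u^2-r^2)^{\kappa-1}(1-u)^\mu\,du,\qquad 0\le r<1 .
$$
The substitution $u=r+(1-r)v$ gives
$$
\phi(r)=(1-r)_+^{\mu+\kappa}\,\phi_*(r), \tag{2.2}
$$
with $\phi_*$ positive and analytic on $(0,\infty)$. We put $\eta=(d+1)/2+\kappa$.

The Matérn function with smoothness $\nu>0$ is $\phi(r)=2^{1-\nu}\Gamma(\nu)^{-1}r^\nu\mathcal K_\nu(r)$. In time we use the Cauchy covariance $(1+|t|^\delta)^{-\gamma}$, with $0<\delta\le2$ and $\gamma>0$, and the taper $(1-|t|)_+^4$.

## 3 The families of space-time covariance functions

Three of our families have the form
$$
C(h,t)=\sigma^2\,\Theta(t/\xi)\,(1+w)^{-\gamma}\,\phi\!\left(\frac{|h|(1+w)^b}{\beta}\right),\qquad w=|t/\xi|^\delta, \tag{3.1}
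$$
with $\sigma^2,\beta,\xi>0$.

*1. The dynamical Generalized Wendland model* $\mathcal{DGW}$ (Porcu, Bevilacqua and Genton, 2020). Here $\phi$ is the Wendland function, $b=1$, $\Theta\equiv1$ and $0<\delta<2$. The support radius at lag $t$ is $\beta/(1+w)$.

*2. The tapered model* $\mathcal{DGW}_{\rm Tap}$ (Faouzi, Furrer and Porcu, 2023). This is the same kernel with $\Theta(t)=(1-|t|)_+^4$ and $0<\delta\le2$.

*3. The Gneiting–Matérn model* $\mathcal{GM}$. Here $\phi$ is the Matérn function, $\Theta\equiv1$, $0<\delta<2$, $b\ne0$ and $\gamma>\max(0,2b\nu)$. We require positive definiteness, which holds if $-1/2\le b<0$ and $\gamma\ge|b|d$ (Gneiting, 2002).

*4. The space-time Matérn model* $\mathcal{DM}$ (Fuentes, Chen and Davis, 2008). It is defined by
$$
\widehat C(z,\tau)=c\,\big(\zeta^2\upsilon^2+\upsilon^2|z|^2+\zeta^2\tau^2+\epsilon|z|^2\tau^2\big)^{-\nu}, \tag{3.2}
$$
with $c,\zeta,\upsilon>0$, $\epsilon\in[0,1]$ and $\nu>(d+1)/2$.

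For the kernels (3.1), the temporal spectral exponent is
$$
p=1+\delta\quad\text{without the taper},\qquad p=1+\min(\delta,1)\quad\text{with the taper}.
$$

> **Condition 3.1.** A kernel from either Wendland family is positive definite on $\mathbb R^d\times\mathbb R$, and its parameters satisfy $\gamma>2\kappa+1$ and $\mu>\eta+p$.

The standing assumption of Faouzi, Furrer and Porcu (2023) implies both inequalities whenever $p\le2$. This covers all their tapered kernels.

Our threshold is
$$
\mu^*=\eta+\frac d2+\max\left\{p,\ \frac{p-1/2}{\delta}\right\}. \tag{3.3}
$$
The part $\eta+d/2=d+\kappa+1/2$ is the spatial bound of Bevilacqua et al. (2019). The two entries of the maximum come from the motion of the edge away from $t=0$ and near $t=0$, respectively. Lemma B.4 shows that Condition 3.1 can be met above $\mu^*$ for every $\delta<2$, and on both sides of $\mu^*$ for every $\delta\le1$.

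## 4 Compatibility theorems

We begin with the obstruction caused by the moving edge.

**Theorem 4.1.** *Let $C$ belong to $\mathcal{DGW}$ or $\mathcal{DGW}_{\rm Tap}$ and satisfy Condition 3.1. If $\mu\le\mu^*$ and $\operatorname{diam}D>\beta$, then $\operatorname{rk}(C)=\infty$.*

The next theorem shows that the threshold is sharp and gives the exact count above it.

**Theorem 4.2.** *Let $C$ belong to $\mathcal{DGW}$ or $\mathcal{DGW}_{\rm Tap}$ and satisfy Condition 3.1. If $\mu>\mu^*$, then $\operatorname{rk}(C)$ is given by the following table.*

| Temporal exponent | $\mathcal{DGW}$ | $\mathcal{DGW}_{\rm Tap}$ |
|---|---|---|
| $0<\delta\le1/2$ | $1+\lfloor1/(2\delta)\rfloor$ | $1+\lfloor1/(2\delta)\rfloor$ |
| $1/2<\delta<1$ | $1$ | $2$ |
| $\delta=1$ | $1$ | $1$ |
| $1<\delta\le3/2$ | $1$ | $2$ |
| $\delta>3/2$ | $1$ | $1$ |

*The minimum is attained with stationary isotropic covariances $S_r$ on $D$ that vanish for $|h|\ge\beta$, and stationary covariances $T_r$ on $\mathcal T$. In the tapered case, the $T_r$ vanish for $|t|\ge\xi$.*

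For $\delta=1$, the threshold is $\mu^*=d+\kappa+5/2$, and the rank drops there from infinity to one. For example, take $d=2$, $\kappa=0$, a large $\gamma$ and $\operatorname{diam}D>\beta$. The kernel with $\mu=4$ is compatible with no finite sum (2.1), whereas the kernel with $\mu=5$ is compatible with a single product.

The constructions are explicit. For $\mathcal{DGW}_{\rm Tap}$ with $\delta=1$ and $\mu>\mu^*$, the compatible product is
$$
K(h,t)=\sigma^2\,\frac{(\gamma+4)\phi(r)-r\phi'(r)}{\gamma+3-2\kappa}\,\Big(1+\frac{|t|}\xi\Big)^{1+2\kappa-\gamma}\Big(1-\frac{|t|}\xi\Big)_+^4,\qquad r=\frac{|h|}\beta .
$$
It differs from the product of the margins of $C$. Up to normalization, each factor is the coefficient of the leading singularity of $C$ in the other variable.

The same methods settle the globally supported families.

**Theorem 4.3.** *If $C$ belongs to $\mathcal{GM}$, then $\operatorname{rk}(C)=1+\lfloor1/(2\delta)\rfloor$. If $C$ belongs to $\mathcal{DM}$, then $\operatorname{rk}(C)=1$ for $0<\epsilon\le1$, and $\operatorname{rk}(C)=\infty$ for $\epsilon=0$.*

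The lower bounds persist if the substitute is chosen afresh for each sample size. Let $X_N=D_N\times\mathcal T_N$ be increasing finite grids whose union is dense in $U$. Consider the centered Gaussian laws on $X_N$ whose covariance matrix is a sum of $R$ Kronecker products of a spatial and a temporal matrix. Let $\Delta_N(R)$ be the infimum of their total variation distances from the law given by $C$.

**Proposition 4.4.** *For each kernel $C$ above, $\Delta_N(R)\to1$ if and only if $R<\operatorname{rk}(C)$.*

When $\operatorname{rk}(C)=1$, no test of separability based on observations in $U$ is consistent against $C$. Indeed, if its rejection probability tends to one under $C$, absolute continuity forces the same under the separable substitute.

Finally, a substitute cannot be obtained by adjusting the variance and scales within a Wendland family. This is the phenomenon that Ying (1993) found for separable kernels.

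**Proposition 4.5.** *Consider two kernels from the same Wendland family that satisfy Condition 3.1 and share $\kappa,\mu,\gamma,\delta$. They are compatible only if they also share $\sigma^2$, $\beta$ and $\xi$.*

Theorem 4.1 of Faouzi, Furrer and Porcu (2023) states that one equation between these parameters suffices. Two kernels with the same $\xi$, the same $\sigma^2/\beta^{2\kappa+1}$ and different $\beta$ satisfy that equation, but their measures are orthogonal. The expansions used there concern large $|z|$ and large $|\tau|$ together, and they do not control the strips around the frequency axes.

## 5 Conclusion

Under Condition 3.1 and for $d\le3$, a dynamical support with $\mu>\mu^*$ can be exchanged for a fixed support and a Kronecker structure of exactly known length. For $\mu\le\mu^*$, on a domain wider than the support radius, no finite length is enough. The taper adds a temporal singularity of its own, which costs a second term for some values of $\delta$.

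Our lower bounds concern compatibility. They do not imply that kriging with fewer terms is inefficient. We have not treated $d\ge4$, where further spatial singularities become identifiable.

## Appendix A. Equivalence of Gaussian measures

In this appendix, $U$ may be any bounded open subset of $\mathbb R^n$. For a kernel $K$ and a complex measure $m$, write $K[m]=\iint K\,dm\,d\bar m$.

We use the Feldman–Hájek theorem (Ibragimov and Rozanov, 1978, Chapter III). Two covariances $C,K$ are compatible if and only if $C[m]\asymp K[m]$ for finitely supported $m$, and $K-C$ is a Hilbert–Schmidt form on the resulting completion. In that case
$$
(K-C)(x,y)=\sum_i\lambda_i\,g_i(x)g_i(y),\qquad \sum_i\lambda_i^2<\infty, \tag{A.1}
$$
with $(g_i)$ orthonormal in the reproducing kernel Hilbert space of $C$.

A *weight* is a positive, even, bounded and integrable function $W$ that satisfies
$$
W(\omega)\lesssim\langle\omega-\omega'\rangle^{N}W(\omega') \tag{A.2}
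$$
for some $N$. Put
$$
\|m\|_W^2=\int|\widehat m|^2W,\qquad \mathcal N_W=\{E:\widehat E/W\in L^2\}.
$$
Functions in $\mathcal N_W$ are continuous. By (A.2) and Young's inequality, multiplication by a function in $C_c^\infty$ preserves $\mathcal N_W$ and is bounded for $\|\cdot\|_W$.

Let $\mathcal L$ be the closure in $L^2(W)$ of the transforms of finitely supported measures on $U$. We call $K$ *elliptic* if $K[m]\asymp\|m\|_W^2$ for these measures. We call a stationary covariance on $\mathbb R^n$ *nondegenerate* if its spectral measure is not concentrated on the real zeros of a nonzero entire function.

The first lemma is a version of the criterion of Skorokhod and Yadrenko (1973). We prove it because we need product weights and have no pointwise lower bound on the spectrum.

**Lemma A.1.**

*(a) The form defined by $E(x-y)$ on $\mathcal L$ is Hilbert–Schmidt if $E\in\mathcal N_W$. It is compact if $\widehat E/W$ is bounded and tends to zero at infinity.*

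*(b) Let $K$ be elliptic and let $C$ be a nondegenerate stationary covariance. If $C-K$ is compact on $\mathcal L$, then $C$ is elliptic. If $C-K$ is Hilbert–Schmidt, then $C$ and $K$ are compatible.*

*Proof.* Take $\chi\in C_c^\infty$ equal to one on $U$. Then $\widehat m=(2\pi)^{-n}\widehat m*\widehat\chi$, so Cauchy–Schwarz and (A.2) give
$$
|\widehat m(\omega)|^2\lesssim\|m\|_W^2/W(\omega).
$$
Convergence in $\mathcal L$ therefore implies locally uniform convergence, and every orthonormal basis $(u_i)$ of $\mathcal L$ satisfies $\sum_i|u_i|^2W\lesssim1$. Each element of $\mathcal L$ is the transform of a distribution supported in $\overline U$, and hence is entire.

Up to a constant, the form in (a) is the compression to $\mathcal L$ of multiplication by $\rho=\widehat E/W$. We have
$$
\sum_i\int|\rho u_i|^2W\lesssim\int|\rho|^2,
$$
which proves the first assertion. The second follows by approximating $\rho$ uniformly by its restrictions to balls.

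For (b), use $K$ as the inner product on $\mathcal L$. Then $C$ is a nonnegative operator equal to the identity plus a compact operator. Suppose that $u=\lim\widehat m_k$ lies in its kernel, and let $F$ be the spectral measure of $C$. Fatou's lemma gives
$$
\int|u|^2dF\le\liminf_k C[m_k]=0 .
$$
Nondegeneracy forces $u=0$. By the Fredholm alternative, the operator is invertible, so $C$ is elliptic. The last assertion now follows from the Feldman–Hájek theorem. ∎

The second lemma reduces a nonstationary competitor to a function of the lag. It uses localized Fourier coefficients, as do the orthogonality proofs of Pillai (2026) and Castruccio (2026).

**Lemma A.2.** *Let $C$ be a stationary covariance that agrees on $U-U$ with a continuous function whose Fourier transform is $O(W)$. Let $K$ be a continuous covariance on $U$ that is compatible with $C$. Then, for every real $\varphi\in C_c^\infty(U)$, the function*
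$$
E_\varphi(y)=\int\varphi(x+y)\varphi(x)\,(K-C)(x+y,x)\,dx
$$
*belongs to $\mathcal N_W$.*

*Suppose also that $U=D\times\mathcal T$ and that $K$ has the form (2.1). Then, for all $\chi_1\in C_c^\infty(D-D)$ and $\chi_2\in C_c^\infty(\mathcal T-\mathcal T)$,*
$$
\chi_1(h)\chi_2(t)\,C(h,t)=\sum_{r=1}^R\bar S_r(h)\bar T_r(t)+E(h,t),\qquad E\in\mathcal N_W, \tag{A.3}
$$
*for some continuous, compactly supported functions $\bar S_r,\bar T_r$.*

*Proof.* By Bessel's inequality and the hypothesis on $C$, every finite measure $m$ with compact support in $U$ satisfies
$$
\sum_i\Big|\int g_i\,dm\Big|^2\le C[m]\lesssim\|m\|_W^2 .
$$
Put $v_i=|\widehat{\varphi g_i}|^2/W$. Taking $dm=\varphi(x)e^{-i\omega\cdot x}dx$ and using (A.2), we get $\sum_iv_i(\omega)\lesssim1$. Taking $dm=\varphi\psi\,dx$ with $\psi$ a Schwartz function, we get $|\int\varphi g_i\psi|\lesssim\|\psi\|_W$. By duality, $\int v_i\lesssim1$ uniformly in $i$.

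The series (A.1) converges boundedly, because $\sum_ig_i(x)^2\le C(0)$. Hence $\widehat{E}_\varphi/W=\sum_i\lambda_iv_i$, and
$$
\int\big|\widehat E_\varphi/W\big|^2\le\int\Big(\sum_iv_i\Big)\Big(\sum_i\lambda_i^2v_i\Big)\lesssim\sum_i\lambda_i^2<\infty .
$$

For (A.3), take $\varphi(s,t)=\varphi_1(s)\varphi_2(t)$ with $\varphi_j\ge0$. Choose the supports so large that the autocorrelation $\Phi_j$ of $\varphi_j$ is positive on the support of $\chi_j$. The contribution of $C$ to $E_\varphi$ is $-\Phi_1(h)\Phi_2(t)C(h,t)$. Each term of $K$ contributes a function of $h$ times a function of $t$. Multiplication by $\chi_1\chi_2/(\Phi_1\Phi_2)$ gives (A.3). ∎

## Appendix B. Technical results

We consider the kernels (3.1), rescaled so that $\sigma=\beta=\xi=1$.

### B.1 Temporal singularities

Let $n_0=\lfloor(p-1/2)/\delta\rfloor$. Put $\iota=1$ for the tapered family with $\delta\ge1/2$, and $\iota=0$ in all other cases. Define a set of exponents $\mathcal E$ and linear functionals $\pi_\alpha$ by collecting equal powers in
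$$
\sum_{\alpha\in\mathcal E}\pi_\alpha(G)|t|^\alpha=\sum_{j=1}^{n_0}\frac{G^{(j)}(0)}{j!}|t|^{j\delta}-4\iota\,G(0)|t| . \tag{B.1}
$$

Without the taper, $\mathcal E=\{j\delta:1\le j\le1+\lfloor1/(2\delta)\rfloor\}$. With the taper, $\mathcal E$ is this same set for $\delta\le1/2$. It is $\{\delta\}\cup\{1\}$ for $1/2<\delta\le3/2$, and $\{1\}$ for $\delta>3/2$. Thus $\#\mathcal E$ is the number in the table of Theorem 4.2.

Every $\alpha\in\mathcal E$ satisfies $0<\alpha<2$ and $\alpha\le p-1/2$. The smallest is $\alpha_0=p-1$, and
$$
\pi_{\alpha_0}(G)=\lim_{t\to0}|t|^{-\alpha_0}\big\{\Theta(t)G(|t|^\delta)-G(0)\big\}. \tag{B.2}
$$
We also use a classical formula. If $\chi\in C_c^\infty(\mathbb R)$ equals one near zero and $0<\alpha<2$, then
$$
\int e^{-i\tau t}\chi(t)|t|^\alpha dt\sim-2\Gamma(1+\alpha)\sin(\pi\alpha/2)\,|\tau|^{-1-\alpha},\qquad|\tau|\to\infty. \tag{B.3}
$$

**Lemma B.1.** *Let $\chi\in C_c^\infty(\mathbb R)$ be supported in $[-t_1,t_1]$, and put $w_1=(2t_1)^\delta$. Let $q>p$ be a noninteger, let $G\in C^q[0,w_1]$, and put $v(t)=\Theta(t)G(|t|^\delta)$.*

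*(a) We have $|\widehat{\chi v}(\tau)|\lesssim\|G\|_{C^q}\langle\tau\rangle^{-p}$.*

*(b) If $q\delta>p-1/2$, then*
$$
\Big\|\chi\cdot\Big(v-\sum_{\alpha\in\mathcal E}\pi_\alpha(G)|t|^\alpha\Big)\Big\|_{H^p}\lesssim\|G\|_{C^q}.
$$

*(c) If $\chi=1$ near zero and $\chi\sum_{\alpha\in\mathcal E}x_\alpha|t|^\alpha\in H^p$, then every $x_\alpha$ is zero.*

*Proof.* Since $p<3$, we can fix a noninteger $q'$ with $p<q'<\min(q,3)$. Let $J=\{t_1/2\le|t|\le2t_1\}$. Say that $u$ has *order* $\alpha$, with constant $M$, if
$$
\|u(2^{-l}\,\cdot)\|_{C^{q'}(J)}\le M2^{-l\alpha}\qquad\text{for all integers } l\ge0.
$$
Orders add under multiplication.

A smooth dyadic partition of unity writes such a function as $\chi u=\sum_{l\ge0}u_l(2^l\,\cdot)$ for $t\neq0$. Each $u_l$ is supported in $J$ and satisfies $\|u_l\|_{C^{q'}}\lesssim M2^{-l\alpha}$. It follows that $|\widehat u_l(\tau)|\lesssim M2^{-l\alpha}\langle\tau\rangle^{-q'}$ and $\|u_l\|_{H^p}\lesssim M2^{-l\alpha}$. Summing, we obtain
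$$
|\widehat{\chi u}(\tau)|\lesssim M\sum_l2^{-lp}\langle2^{-l}\tau\rangle^{-q'}\lesssim M\langle\tau\rangle^{-p}\qquad\text{if }\alpha\ge p-1, \tag{B.4}
$$
$$
\|\chi u\|_{H^p}\lesssim M\sum_l2^{l(p-1/2-\alpha)}\lesssim M\qquad\text{if }\alpha>p-1/2. \tag{B.5}
$$

For an integer $0\le n<q$, let $G_{[n]}$ be $G$ minus its Taylor polynomial of degree $n$ at zero. Taylor's theorem gives
$$
\|G_{[n]}(\lambda\,\cdot)\|_{C^q[0,w_1]}\lesssim\lambda^{\min(n+1,q)}\|G\|_{C^q},\qquad0<\lambda\le1 .
$$
Hence $G_{[n]}(|t|^\delta)$ has order $\delta\min(n+1,q)$, with constant $O(\|G\|_{C^q})$. Without the taper, (a) follows from (B.4) with $n=0$, and (b) follows from (B.5) with $n=n_0$. The constant $G(0)$ contributes only a smooth function.

With the taper, write
$$
v=G(|t|^\delta)-4G(0)|t|+G(0)\big(\Theta-1+4|t|\big)+(\Theta-1)\,G_{[0]}(|t|^\delta).
$$
The first term is handled as before. The last two have orders $2$ and $1+\delta$, both larger than $p-1/2$. The second has order $1\ge p-1$, and it appears in (B.1) exactly when $1\le p-1/2$. This proves (a) and (b).

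For (c), take the least $\alpha$ with $x_\alpha\ne0$. By (B.3), the transform has exact order $|\tau|^{-1-\alpha}$. This excludes membership in $H^p$, since $\alpha\le p-1/2$. ∎

### B.2 Results on space-time spectra

Put $a=2\eta$ for the Wendland function and $a=2\nu+d$ for the Matérn function. For the kernels (3.1) we use the weight
$$
W(z,\tau)=\langle z\rangle^{-a}\langle\tau\rangle^{-p}.
$$

In the Wendland case, $\widehat\phi(y)$ is a positive multiple of
$$
{}_1F_2\big(\eta;\ \eta+\mu/2,\ \eta+(\mu+1)/2;\ -y^2/4\big),
$$
and it is strictly positive for real $y$ when $\mu>\eta$ (Zastavnyi, 2006; see also Bevilacqua et al., 2019). The expansion of this function at infinity (DLMF, §16.11(ii)) consists of a series in $y^{-a-2j}$ and two series with leading terms of order $e^{\pm iy}y^{-\eta-\mu}$. It holds in a sector around the positive axis.

Truncate the first series at an index $N\ge1$ with $a+2N\ge\eta+\mu$. The remainder is $O(|y|^{-\eta-\mu})$ as $\operatorname{Re}y\to\infty$ with $|\operatorname{Im}y|\le1$. Cauchy's estimates then give, for real $y\to\infty$,
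$$
\widehat\phi(y)=\sum_{j<N}k_j\,y^{-a-2j}+\varrho(y),\qquad k_0>0,\qquad\varrho^{(l)}(y)=O(y^{-\eta-\mu})\quad\text{for all }l\ge0. \tag{B.6}
$$

In the Matérn case, $\widehat\phi(y)=k_0(1+y^2)^{-a/2}$. Then (B.6) holds with $\eta=a/2$ and any $\mu$. For $\mathcal{GM}$ we use this $\eta$ and fix some $\mu>\mu^*$, so that the arguments below cover it too.

The Fourier transform of $C$ in $h$ alone is $\Theta(t)G_z(|t|^\delta)$, where
$$
G_z(w)=(1+w)^{-\gamma-bd}\,\widehat\phi\big(|z|(1+w)^{-b}\big).
$$
Put $\gamma'=\gamma-b(a-d)$, which is positive under our assumptions, and define
$$
G_\infty(w)=(1+w)^{-\gamma'},\qquad V_z=G_z-\widehat\phi(z)\,G_\infty .
$$

**Lemma B.2.** *Let $C$ belong to $\mathcal{GM}$, or to a Wendland family under Condition 3.1.*

*(a) For all $q,w_1>0$,*
$$
\|V_z\|_{C^q[0,w_1]}\lesssim\langle z\rangle^{-a}\big(\langle z\rangle^{-2}+\langle z\rangle^{q+\eta-\mu}\big).
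$$
*In particular, $\|G_z\|_{C^q[0,w_1]}\lesssim\langle z\rangle^{-a}$ for $q\le\mu-\eta$.*

*(b) For every $\chi\in C_c^\infty(\mathbb R)$, the transform of $\chi(t)C(h,t)$ is $O(W)$. Thus Lemma A.2 applies to $C$.*

*(c) The covariance $C$ is nondegenerate.*

*Proof.* For bounded $z$, part (a) follows from the smoothness of $\widehat\phi$. For large $z$, insert (B.6). The terms with $j=0$ cancel in $V_z$. The other powers contribute $O(|z|^{-a-2})$, as do all their derivatives in $w$. The $l$th derivative of the contribution of $\varrho$ is $O(|z|^{l-\eta-\mu})$. Interpolation between integer orders proves (a).

Part (b) follows from (a) and Lemma B.1(a), with a noninteger $q\in(p,\mu-\eta)$.

For (c), the function $t\mapsto\Theta(t)G_z(|t|^\delta)$ is positive definite for every $z$, by Gneiting (2002, Theorem 1) and continuity in $z$. Let $F_z$ be its spectral measure. The spectral measure of $C$ is then $(2\pi)^{-d}dz\,F_z(d\tau)$. For $z\ne0$ we have $|G_z(w)|\lesssim|z|^{-a}(1+w)^{-\gamma'}\to0$ as $w\to\infty$, so $F_z$ has no atoms. For almost every $z$, a nonzero entire function vanishes at only countably many $\tau$. Its real zero set therefore has spectral measure zero. ∎

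Now let
$$
G^h(w)=(1+w)^{-\gamma}\phi\big(|h|(1+w)^b\big)=(2\pi)^{-d}\int e^{iz\cdot h}G_z(w)\,dz .
$$
Since $a>d$, Lemma B.2(a) lets us differentiate under the integral up to any order $j<\mu-\eta$. Thus $\phi_j(h)=(G^h)^{(j)}(0)/j!$ is continuous and radial, and its transform is $G_z^{(j)}(0)/j!=O(\langle z\rangle^{-a})$. In the Wendland case it vanishes for $|h|\ge1$.

We call $\Pi_\alpha(h)=\pi_\alpha(G^h)$ the *profile* of the singularity $|t|^\alpha$. The preceding properties hold for $\Pi_{\alpha_0}$, because $\mu-\eta>1$. If $\mu>\mu^*$, then $n_0<\mu-\eta$, and they hold for all the profiles.

**Lemma B.3.** *If $\mu>\mu^*$, the profiles $\Pi_\alpha$, $\alpha\in\mathcal E$, are linearly independent on every punctured ball around zero.*

*Proof.* Each $\phi_j$ enters at most one profile, so it suffices to treat $\phi_0,\dots,\phi_{n_0}$. With $\vartheta=r\,d/dr$, we have
$$
\phi_j=\binom{b\vartheta-\gamma}{j}\phi .
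$$
The operator on the right is a polynomial of exact degree $j$ in $\vartheta$.

In the Wendland case, (2.2) shows that $\phi_j$ is analytic on $(0,1)$ and has exact order $(1-r)^{\mu+\kappa-j}$ as $r\uparrow1$. In the Matérn case, $\phi_j$ is analytic on $(0,\infty)$ and has exact order $r^j\phi(r)$ as $r\to\infty$. A linear relation near zero extends by analyticity, and these distinct orders force it to be trivial. ∎

The last lemma serves only to show that our hypotheses can be met. Explicit sufficient conditions for validity are given by Porcu, Bevilacqua and Genton (2020).

**Lemma B.4.** *For each $\delta\in(0,2)$ there is an integer $k$ such that, if $\mu\ge\eta+k$, both Wendland kernels are positive definite for all sufficiently large $\gamma$. For $\delta\le1$ one can take $k=2$, and in that case $\mu^*>\eta+2$.*

*Proof.* By (B.6) and positivity, $|y^j\widehat\phi^{(j)}(y)|\lesssim\widehat\phi(y)$ for $j\le k$. Leibniz's rule gives
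$$
(-1)^jG_z^{(j)}(w)=(1+w)^{-j}G_z(w)\,\{\gamma^j+O(\gamma^{j-1})\},\qquad1\le j\le k,
$$
uniformly in $z$ and $w\ge0$. For large $\gamma$, the function $G_z$ is therefore a positive scale mixture of $(1-w)_+^{k-1}$ (Williamson, 1956).

The function $(1-|t|^\delta)_+^{k-1}$ is positive definite for $k=2$ and $\delta\le1$, by Pólya's criterion. For any $\delta<2$, it is positive definite when $k$ is large (Kuttner, 1944). Multiplication by $\Theta$ and Fourier inversion in $z$ prove the first claim. For $\delta\le1$, we have $\mu^*-\eta=d/2+1+\max\{\delta,1/(2\delta)\}>2$. ∎

## Appendix C. Proofs of the compatibility theorems

### Proof of Theorem 4.1

Suppose that $\operatorname{rk}(C)=R<\infty$ and $\operatorname{diam}D>\beta=1$. We show that $\mu>\mu^*$. The idea is to find many triangular matrices of size $R+1$ along the edge, none of which is close to a matrix of rank $R$.

*Step 1: reduction to a plane.* The set $D-D$ is open and convex, and it contains zero and a vector longer than one. After a rotation, it contains a neighborhood of $(1,0,\dots,0)$. Apply (A.3) with $\chi_1=1$ near this point and $\chi_2=1$ near zero.

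Write $h=(x,h')$. By Plancherel's theorem in $h'$, for almost every $h'$ the section $E_0(x,t)=E((x,h'),t)$ satisfies
$$
\iint|\widehat E_0(z_1,\tau)|^2\langle z_1\rangle^{2a}\langle\tau\rangle^{2p}\,dz_1\,d\tau<\infty. \tag{C.1}
$$
Fix such an $h'$ close to zero. If $d=1$, there is no $h'$ to choose. Put
$$
C_0(x,t)=C((x,h'),t),\qquad y(t)=\big\{(1+t^\delta)^{-2}-|h'|^2\big\}^{1/2}\quad\text{for small }t\ge0.
$$
Near $(y(0),0)$, the function $C_0-E_0$ is a sum of $R$ products. In the same neighborhood, (2.2) gives
$$
C_0(x,t)\asymp\big(y(t)-x\big)_+^{\mu+\kappa}. \tag{C.2}
$$

*Step 2: two choices of scale.* Fix an integer $k>\max(a,p)$ and a small $t_*>0$. For small $\lambda>0$, choose a time step $\theta$ and an interval $I$ in either of two ways:
$$
\text{(i)}\quad\theta=\lambda,\quad I=[t_*,2t_*];\qquad\qquad\text{(ii)}\quad\theta=\lambda^{1/\delta},\quad I=[\theta,2\theta].
$$
For $t\in I$, put $t_j=t+j\theta$. The function $y$ is a smooth function of $t^\delta$ with negative derivative. In both cases there are therefore constants $c_1,c_2>0$ such that
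$$
c_1\lambda\le y(t_j)-y(t_{j+1})\le c_2\lambda,\qquad0\le j<R+k. \tag{C.3}
$$

Let $\nabla$ be the $k$th forward difference in $x$ with step $c_1\lambda$, composed with the $k$th forward difference in $t$ with step $\theta$. Its Fourier multiplier, divided by $\lambda^a\theta^p$, is $O(|z_1|^a|\tau|^p)$ and tends to zero pointwise. By (C.1) and dominated convergence,
$$
\|\nabla E_0\|_{L^2}^2=o(\lambda^{2a}\theta^{2p}),\qquad\lambda\to0. \tag{C.4}
$$

*Step 3: a triangular matrix.* For $t\in I$ and $v\in[c_1\lambda/2,c_1\lambda]$, put $x_i=y(t_i)-v$ and
$$
M_{ij}=\nabla C_0(x_i,t_j),\qquad0\le i,j\le R .
$$
This entry is a fixed linear combination of the values of $C_0$ at the points $(x_i+lc_1\lambda,\ t_{j+l'})$, with $0\le l,l'\le k$. At such a point, the quantity $y-x$ in (C.2) equals
$$
y(t_{j+l'})-y(t_i)+v-lc_1\lambda .
$$
By (C.3), it is always $O(\lambda)$. It is nonpositive if $j+l'>i$, and also if $j+l'=i$ and $l\ge1$. Consequently
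$$
M_{ij}=0\quad(j>i),\qquad M_{ii}=C_0(x_i,t_i)\asymp\lambda^{\mu+\kappa},\qquad M_{ij}=O(\lambda^{\mu+\kappa}).
$$
The least singular value of $M$ is at least $|\det M|/\|M\|^R\gtrsim\lambda^{\mu+\kappa}$.

Since $\nabla$ maps products to products, the matrix with entries $\nabla(C_0-E_0)(x_i,t_j)$ has rank at most $R$. Applying $M$ to a unit vector in its kernel, we get
$$
\sum_{i,j=0}^R|\nabla E_0(x_i,t_j)|^2\gtrsim\lambda^{2(\mu+\kappa)},
$$
uniformly in $v$ and $t$.

*Step 4: integration along the edge.* Each map $(v,t)\mapsto(x_i,t_j)$ is injective and preserves area. Integrating the last inequality and using (C.4), we obtain
$$
\lambda^{2(\mu+\kappa)+1}\,|I|=o(\lambda^{2a}\theta^{2p}).
$$
Now $\mu+\kappa+1/2-a=\mu-\eta-d/2$. Choice (i) therefore gives $\mu-\eta-d/2>p$, and choice (ii) gives $\mu-\eta-d/2>(p-1/2)/\delta$. Together they say that $\mu>\mu^*$. ∎

### Proof of Theorem 4.2

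We prove that $\operatorname{rk}(C)=\#\mathcal E$.

*Step 1: the lower bound.* Suppose that $C$ is compatible with a sum of $R$ terms. Apply (A.3) with $\chi_1=1$ on a small punctured ball $\mathcal B\subset\{0<|h|<1/2\}$. Take $\chi_2$ supported in $[-1/2,1/2]$ and equal to one near zero. Since $a>d/2$, we have $E(h,\cdot)\in H^p$ for every $h$.

Let $\ell$ be a finite linear combination of evaluations at points of $\mathcal B$ that annihilates $\bar S_1,\dots,\bar S_R$. Then $\chi_2(t)\,\ell(C(\cdot,t))\in H^p$. For $h\in\mathcal B$, the function $G^h$ is smooth on $[0,1]$. Lemma B.1(b) thus gives
$$
\chi_2\sum_{\alpha\in\mathcal E}\ell(\Pi_\alpha)|t|^\alpha\in H^p .
$$
By Lemma B.1(c), $\ell(\Pi_\alpha)=0$ for every $\alpha$. Since $\ell$ was arbitrary, each profile lies in the span of the $\bar S_r$ on $\mathcal B$. Lemma B.3 yields $R\ge\#\mathcal E$.

*Step 2: a decomposition with $\#\mathcal E$ terms.* Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $\mathcal T-\mathcal T$. Write $F_1\approx F_2$ if $\chi(t)(F_1-F_2)\in\mathcal N_W$. Put
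$$
A(t)=\Theta(t)G_\infty(|t|^\delta),\qquad c_\alpha=\pi_\alpha(G_\infty).
$$
The number $c_{\alpha_0}$ is one of $-\gamma'$, $-\gamma'-4$ and $-4$, so it is negative.

Since $\mu>\mu^*$, there is a noninteger $q$ with
$$
\max\{p,(p-1/2)/\delta\}<q<\mu-\eta-d/2 .
$$
By Lemma B.2(a) and because $d\le3$, the function $z\mapsto\langle z\rangle^a\|V_z\|_{C^q}$ is square integrable. It follows that $\Pi_\alpha-c_\alpha\phi\in H^a(\mathbb R^d)$ for every $\alpha$. Applying Lemma B.1(b) to $V_z$, and integrating the squared bound against $\langle z\rangle^{2a}dz$, we also get
$$
C\approx\phi(h)A(t)+\sum_{\alpha\in\mathcal E}(\Pi_\alpha-c_\alpha\phi)(h)\,|t|^\alpha. \tag{C.5}
$$

This expression has one term too many. To remove it, define
$$
B=\Pi_{\alpha_0}/c_{\alpha_0},\qquad Q_\alpha=\Pi_\alpha-c_\alpha B .
$$
Then $B-\phi\in H^a$, $Q_\alpha\in H^a$ and $Q_{\alpha_0}=0$. The right side of (C.5) differs from $BA+\sum_\alpha Q_\alpha|t|^\alpha$ by
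$$
(\phi-B)(h)\,\Big(A(t)-\sum_\alpha c_\alpha|t|^\alpha\Big),
$$
which is $\approx0$ by Lemma B.1(b).

Take an even $\chi_0\in C_c^\infty(-1,1)$ equal to one near zero. For $0<\theta\le1$, put $u_\alpha(t)=|t|^\alpha\chi_0(t/\theta)$. Since $|t|^\alpha-u_\alpha$ is smooth, for every such $\theta$ we have
$$
C\approx K:=B(h)A(t)+\sum_{\alpha\ne\alpha_0}Q_\alpha(h)\,u_\alpha(t). \tag{C.6}
$$

*Step 3: the leading factors are elliptic.* The positive definite function $\Theta(t)G_z(|t|^\delta)$ is maximal at $t=0$. By (B.2), $\pi_{\alpha_0}(G_z)\le0$, and so $\widehat B\ge0$. By (B.6) and $B-\phi\in H^a$, we have $\langle z\rangle^a\widehat B-k_0\in L^2$. Thus $B$ is a nonzero covariance with a spectral density, hence nondegenerate. Lemma A.1 shows that it is elliptic on $D$ for the weight $\langle z\rangle^{-a}$.

The function $A$ is a covariance that tends to zero at infinity. Its spectral measure has no atoms, so $A$ is nondegenerate. By Lemma B.1(b), (B.3) and $c_{\alpha_0}<0$, the function $\langle\tau\rangle^p\,\widehat{\chi A}(\tau)$ is the sum of a positive constant, a bounded function that tends to zero, and a function in $L^2$. Lemma A.1 shows that $A$ is elliptic on $\mathcal T$ for the weight $\langle\tau\rangle^{-p}$.

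*Step 4: making every term a covariance.* We know that $|\widehat Q_\alpha(z)|\lesssim\langle z\rangle^{-a}$. By (B.3) and scaling,
$$
|\widehat u_\alpha(\tau)|\lesssim\theta^{1+\alpha}\langle\theta\tau\rangle^{-1-\alpha}\le\theta^{\alpha-\alpha_0}\langle\tau\rangle^{-p}. \tag{C.7}
$$

Let $R=\#\mathcal E$. Collect the $Q_\alpha$ and the $u_\alpha$ with $\alpha\ne\alpha_0$ into vectors $Q$ and $u$ of length $R-1$. Let $v_1,\dots,v_R\in\mathbb R^{R-1}$ be the vertices of a centered regular simplex, scaled so that $\sum_rv_rv_r^\top$ is $R$ times the identity. Since $\sum_rv_r=0$, for every $\rho>0$ we have
$$
K(h,t)=\frac1R\sum_{r=1}^R\big\{B(h)+\rho\,v_r\cdot Q(h)\big\}\big\{A(t)+\rho^{-1}v_r\cdot u(t)\big\}.
$$
For $R=1$, this is simply $K=BA$.

Choose $\rho$ so small that all the spatial factors are elliptic on $D$. Then, using (C.7), choose $\theta$ so small that all the temporal factors are elliptic on $\mathcal T$. The factors are now stationary covariances on their domains, and they have the stated supports.

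Kronecker products preserve inequalities between positive semidefinite matrices. Hence each product is elliptic on $U$ for the weight $W$, and so is $K$. Compatibility follows from (C.6), Lemma B.2(c) and Lemma A.1. ∎

### Proof of Theorem 4.3

Lemmas B.1–B.3 cover $\mathcal{GM}$. Apart from the statement on supports, the proof of Theorem 4.2 therefore applies unchanged and gives $\operatorname{rk}(C)=1+\lfloor1/(2\delta)\rfloor$.

For $\mathcal{DM}$ with $\epsilon>0$, define a separable covariance by
$$
\widehat K(z,\tau)=c\,\big\{\epsilon^{-1}(\zeta^2+\epsilon|z|^2)(\upsilon^2+\epsilon\tau^2)\big\}^{-\nu}.
$$
The polynomial in braces differs from the one in (3.2) by a constant. Both spectra are comparable to $W=\langle z\rangle^{-2\nu}\langle\tau\rangle^{-2\nu}$, and the mean value theorem gives
$$
|\widehat C-\widehat K|/W\lesssim\langle z\rangle^{-2}\langle\tau\rangle^{-2}.
$$
The right side is square integrable for $d\le3$, so Lemma A.1 proves compatibility.

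For $\epsilon=0$, suppose that $\operatorname{rk}(C)=R<\infty$. Apply (A.3) with $W=\widehat C$ and $\chi_1(0)=\chi_2(0)=1$. By (A.2) and dominated convergence, the transform of $\chi_1\chi_2C$ is asymptotic to $\widehat C$ at infinity.

Take Fourier transforms in (A.3), evaluate them at $(Nz,N\tau)$, and multiply by $N^{2\nu}$. On $\Omega=\{1<|z|<2\}\times(1,2)$, the left side converges uniformly to
$$
c\,(\upsilon^2|z|^2+\zeta^2\tau^2)^{-\nu}.
$$
The contribution of $E$ has squared $L^2(\Omega)$ norm $O(N^{-d-1})$. The displayed function is thus an $L^2$ limit of kernels of rank at most $R$, and so has rank at most $R$. But the functions $\tau\mapsto(x+\zeta^2\tau^2)^{-\nu}$, $x>0$, are linearly independent, because their analytic continuations have distinct singularities. This is a contradiction. ∎

## Appendix D. Finite grids and identifiability

### Proof of Proposition 4.4

Restriction to a smaller grid preserves the Kronecker form, so $\Delta_N(R)$ is nondecreasing in $N$. If $R\ge\operatorname{rk}(C)$, it is bounded by the distance between two equivalent measures, which is less than one.

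Conversely, suppose that $\lim_N\Delta_N(R)<1$. Choose covariances $K_N$ on $X_N$, each with $R$ terms, whose laws are within a fixed distance $\Delta<1$ of the true law. At each grid point, their variances stay bounded, since otherwise the distance between the marginal laws would approach one. A subsequence therefore converges pointwise to a covariance $K$ on $X=\bigcup_NX_N$.

Total variation is lower semicontinuous under weak convergence. The laws of $K$ and $C$ are hence within $\Delta$ on every $X_N$, and so on $X$. By the Gaussian dichotomy, they are equivalent on $X$. In particular, $K[m]\asymp C[m]$, so $K$ extends continuously to $U$. Since $X$ is dense, the completion in the Feldman–Hájek theorem is unchanged, and the extension is compatible with $C$.

View $K$ as an array with rows indexed by $(s,s')$ and columns indexed by $(t,t')$. Its minors of order $R+1$ vanish, by passage to the limit and continuity. Using a nonzero minor of maximal order, we can write $K$ in the form (2.1) with factors that are linear combinations of its rows and columns. These factors are continuous, so $\operatorname{rk}(C)\le R$. ∎

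### Proof of Proposition 4.5

Let $C_0$ and $C_1$ be the two kernels, and suppose that they are compatible. The first part of Lemma A.2 gives $\chi_1\chi_2(C_0-C_1)\in\mathcal N_W$, for cutoffs with small support that equal one near zero.

Let $\Pi=\Pi_{\alpha_0}$ be the profile for unit variance and scales. Fixing a small $h\ne0$ and applying Lemma B.1(b) and (c), we get
$$
\sigma_0^2\,\xi_0^{-\alpha_0}\,\Pi(h/\beta_0)=\sigma_1^2\,\xi_1^{-\alpha_0}\,\Pi(h/\beta_1).
$$
The function $\Pi$ is continuous, and $\Pi(0)\in\{-\gamma,-\gamma-4,-4\}$ is nonzero. Letting $h\to0$ gives $\sigma_0^2\xi_0^{-\alpha_0}=\sigma_1^2\xi_1^{-\alpha_0}$.

If $\beta_0\ne\beta_1$, iterating the displayed identity shows that $\Pi$ is constant near zero. By analyticity it is then constant on $|h|<1$, which contradicts its vanishing at $|h|=1$. So $\beta_0=\beta_1$.

Finally, fix $t=0$. Since $p>1/2$, we obtain $(\sigma_0^2-\sigma_1^2)\,\chi_1\,\phi(\cdot/\beta_0)\in H^a$. By (B.6) and dominated convergence, the transform of $\chi_1\phi(\cdot/\beta_0)$ has exact order $|z|^{-a}$, so this function is not in $H^a$. Hence $\sigma_0^2=\sigma_1^2$, and then $\xi_0=\xi_1$. ∎

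## References

Bai, L., Dette, H. and Yuan, Z. (2026). Validating spatial-temporal separability for stationary processes. arXiv:2603.26369.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Annals of Statistics* 47, 828–856.

Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov.

Faouzi, T., Furrer, R. and Porcu, E. (2023). Compatibility of space-time kernels with full, dynamical, or compact support. arXiv:2306.06829.

Faouzi, T., Porcu, E. and Bevilacqua, M. (2022). Space-time estimation and prediction under infill asymptotics with compactly supported covariance functions. *Statistica Sinica* 32. doi:10.5705/ss.202020.0010.

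Fuentes, M., Chen, L. and Davis, J. M. (2008). A class of nonseparable and nonstationary spatial temporal covariance functions. *Environmetrics* 19, 487–507.

Genton, M. G. (2007). Separable approximations of space-time covariance matrices. *Environmetrics* 18, 681–695.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. *Journal of the American Statistical Association* 97, 590–600.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer.

Ip, R. H. L. and Li, W. K. (2017). On some Matérn covariance functions for spatio-temporal random fields. *Statistica Sinica* 27, 805–822.

Kuttner, B. (1944). On the Riesz means of a Fourier series (II). *Journal of the London Mathematical Society* 19, 77–84.

Leonenko, N., Maini, L., Nourdin, I. and Pistolato, F. (2026). Limit theorems for anisotropic functionals of stationary Gaussian fields with Gneiting covariance function. arXiv:2603.07188.

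Loh, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Annals of Statistics* 33, 2344–2394.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Porcu, E., Bevilacqua, M. and Genton, M. G. (2020). Nonseparable, space-time covariance functions with dynamical compact supports. *Statistica Sinica* 30, 719–739.

Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory of Probability and Its Applications* 18, 27–40.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Stein, M. L. (2005). Space-time covariance functions. *Journal of the American Statistical Association* 100, 310–321.

Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Transactions on Signal Processing* 61, 5347–5360.

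Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal* 23, 189–207.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Annals of Statistics* 21, 1567–1590.

Zastavnyi, V. P. (2006). On some properties of Buhmann functions. *Ukrainian Mathematical Journal* 58, 1184–1208.
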